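# Sample Filtering Can Undo Hidden State Privacy Amplification in DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Modi, Balaji, Zhu, Kamath and Tian recently proposed defending DP-SGD by periodically deleting the training samples with the highest outlier scores. Their filter preserves the composition bound $\varepsilon_{\rm ub}$, and it greatly weakens existing hidden state, input space audits. They leave open whether the true privacy parameter $\varepsilon^\star$ of the filtered algorithm is also below $\varepsilon_{\rm ub}$.

We show that the filter can raise $\varepsilon^\star$ as far as composition allows. We consider two-dimensional logistic regression with weight decay, in a limit of many steps, polynomially many samples, and fixed privacy budget. Here DP-SGD has $\varepsilon^\star\to0$ in the worst case over all datasets. With the per-class gradient norm filter, $\varepsilon^\star=\varepsilon_{\rm ub}-o(1)$. This is witnessed by an adversarial dataset, one input space canary, and one loss query.

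We also bound how fast leakage can grow. For contractive updates, if each filter call scores all samples at the same iterate, then $R$ deletions give membership advantage at most $ae^{2aR}$, where $a$ is an explicit bound for the unfiltered algorithm. An iteratively trimmed mean shows that the constant $2$ is optimal. For that estimator at large noise, we determine the worst-case advantage for every number of filter calls, up to a factor $O(\sqrt{\log(1/a)})$.

## 1 Introduction

The true privacy parameter $\varepsilon^\star(\delta)$ of an algorithm is the least $\varepsilon\ge0$ for which it is $(\varepsilon,\delta)$-differentially private. For DP-SGD, composition gives an upper bound $\varepsilon_{\rm ub}$ that holds even if every iterate is published. An audit gives a lower bound $\varepsilon_{\rm lb}$ by exhibiting a dataset, a canary, and a test for the canary's presence.

In the *hidden state* model only the final iterate is published, and $\varepsilon^\star$ can be far below $\varepsilon_{\rm ub}$. This is provably so in long runs with contractive updates, because the final iterate forgets the early steps [FMTT18, YS22, AT22, BSA24].

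### 1.1 Motivation

The authors of [MBZKT26] propose widening the gap between $\varepsilon_{\rm lb}$ and $\varepsilon_{\rm ub}$ by design. Their defense scores each sample with a *sample signature*, by default the $\ell_\infty$ norm of its gradient. Once per epoch it deletes the $k$ top-scoring samples of each class. They show that the composition bound is unaffected, and report $\varepsilon_{\rm lb}\approx0$ against many input space audits.

Their Section 1.3 offers two explanations: the filtered algorithm may be more private than its analysis shows, or the audits may be too weak. Their Section 4.5 shows that the filter can increase the leakage of a group of 1,100 gradient space canaries, but their attempts to reproduce this in input space failed. We therefore ask how large the filter can make $\varepsilon^\star$ in its intended threat model.

### 1.2 Our contributions

- **The filter can close the entire gap (Theorem 2).** Consider $T$ steps of logistic regression with weight decay $T^{-\beta}$ per step, where $\beta\in(\frac12,1)$, on $n\ge T^4$ samples. Fix the sampling rate, filter size and filter period, and calibrate the noise to a fixed budget. As $T\to\infty$,
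$$\varepsilon^\star(\text{DP-SGD})\to0,\qquad \varepsilon^\star(\text{filtered DP-SGD})=\varepsilon_{\rm ub}-o(1).$$
This holds for per-class filtering by any $\ell_p$ gradient norm, clipped or unclipped. The audit thresholds the canary's loss, and only a vanishing fraction of the data is deleted.

- **Leakage grows at most exponentially in the number of deletions (Theorem 1).** For contractive updates and any signature, $R$ deletions give membership advantage at most $ae^{2WaR}$. Here $a$ bounds the unfiltered advantage. The factor $W$ is $1$ if each call scores all samples at one iterate, and is $O(q^{-1}\log n)$ if scores are cached under sampling rate $q$.

- **The exponential growth occurs (Theorem 3).** For a full-batch trimmed mean with fixed $k$ and $a\to0$, the worst-case advantage after $N$ filter calls is
$$\min\big\{a(1+2ak)^N,\ a\sqrt{N+1},\ 1\big\}$$
up to a factor $O_k(\sqrt{\log(1/a)})$. While the first term is $o(\sqrt a)$, it is correct up to a factor $1+o(1)$.

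### 1.3 Discussion

**Scope.** Our datasets are adversarial, as the definitions of $\varepsilon^\star$ and $\varepsilon_{\rm lb}$ in [MBZKT26] allow. We do not contradict their experiments on natural data, and their composition bound remains valid. We add weight decay to their pseudocode so that DP-SGD has hidden state amplification to lose. Theorem 2 shows that their lossless guarantee cannot be extended from $\varepsilon_{\rm ub}$ to $\varepsilon^\star$, even up to a constant factor.

**The source of the leakage.** In Theorem 2, DP-SGD is private on every dataset. It also remains private under any signature that ignores the model (see the remark after Lemma 3). The leakage arises because deletions depend on the iterates and are permanent. The set of surviving samples stores the history that weight decay removes from the parameters.

**Filter frequency.** The ablations in [MBZKT26] favor frequent filtering. In the worst case, frequent filtering has a cost. For contractive updates with scores taken at one iterate, $N$ calls multiply our Gaussian DP bound by $\sqrt{N+1}$, however many samples each call deletes (Lemma 3). Theorem 3 shows that this factor can be nearly attained.

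### 1.4 Prior work

**Hidden state lower bounds.** The last iterate of DP-SGD is known to match composition for a specially designed non-convex loss [Ann24], and for a discontinuous regularizer or engineered nonlinear model [SNG+25]. See [CBP25] for gradient space audits. These constructions store the history in the parameters, which contraction prevents. Our examples use standard convex losses for which amplification provably holds, so the filter alone causes the leakage.

**Risks of removing data.** Removing vulnerable samples can expose others, which is called the privacy onion effect [CJZ+22]. Data-dependent filtering can also invalidate or weaken a DP guarantee [DSC+24, MPS26]. In our setting the filter preserves neighboring datasets for any fixed model, and DP-SGD is private on every fixed subset of the data.

**Techniques.** Lemma 3 adapts the shifting argument of [FMTT18, AT22, BSA24]. Theorem 1 uses the sticky coupling of [EZ19, DEE+21]. In those works the two drifts differ by a bounded amount, whereas here the difference is random and grows when the coupling fails. Feedback between an estimate and its trimming window is classical in the study of iterated Huber-skip estimators [JN13]. Zero-gradient background data was used for auditing in [NST+21].

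## 2 Overview

### 2.1 Preliminaries

**Privacy.** Fix a public integer $n$. Neighboring datasets are $\mathcal D$ and $\mathcal D'=\mathcal D\cup\{c\}$, where $|\mathcal D|\le n$. Samples carry distinct identifiers, and a fixed order on identifiers breaks ties. The worst-case *membership advantage* $\mathrm{Adv}^\star$ is the supremum of the total variation distance between outputs on neighboring datasets.

Let $\Phi$ be the standard Gaussian CDF. An algorithm is $\mu$-Gaussian DP ($\mu$-GDP) if and only if it is $(\varepsilon,\delta_\mu(\varepsilon))$-DP for all $\varepsilon\ge0$, where
$$\delta_\mu(\varepsilon):=\Phi\Big(-\frac\varepsilon\mu+\frac\mu2\Big)-e^\varepsilon\,\Phi\Big(-\frac\varepsilon\mu-\frac\mu2\Big).$$
An adaptive composition of $\mu_t$-GDP steps, with the $\mu_t$ fixed in advance, is $(\sum_t\mu_t^2)^{1/2}$-GDP. Both facts are from [DRS22]. The function $\delta_\mu$ is continuous and strictly decreasing. We write $\varepsilon_\mu(\delta)$ for the least $\varepsilon\ge0$ with $\delta_\mu(\varepsilon)\le\delta$.

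**The composition bound.** Let $P=\mathcal N(0,\sigma^2)$ and $Q=(1-q)P+q\,\mathcal N(1,\sigma^2)$. We define $\varepsilon_{\rm ub}(\delta)$ as the least $\varepsilon\ge0$ for which $P^{\otimes T}$ and $Q^{\otimes T}$ satisfy the $(\varepsilon,\delta)$ inequality in both directions. This is the lossless composition bound for Poisson-subsampled DP-SGD.

### 2.2 Framework

We study Algorithm 2 of [MBZKT26] with clip bound $1$, step size $\eta$, and weight decay $\alpha\in(0,1]$. Put $\rho:=1-\alpha$ and $\kappa:=\eta/(qn)$. Start from $\theta_0=0$, with the active set $A_1$ equal to the whole dataset. At step $t\in[T]$, each sample enters the batch $B_t$ independently with probability $q$, and
$$\theta_t=\rho\,\theta_{t-1}-\kappa\sum_{z\in B_t\cap A_t}\mathrm{clip}\big(\nabla\ell(\theta_{t-1};z)\big)+\kappa\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,I).\tag{1}$$
Here $\mathrm{clip}(g)=g/\max\{1,\|g\|_2\}$. Only $\theta_T$ is released.

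**Filter calls.** After each step $t<T$ divisible by $m$, the filter deletes the $k$ active samples with the highest scores, or all of them if fewer remain. It does so either globally or within each class. There are $N:=\lfloor(T-1)/m\rfloor$ calls. Each deletes at most $K$ samples, where $K$ is $k$ for global filtering and $k$ times the number of classes otherwise. DP-SGD is the same algorithm with no calls.

**Scores.** A signature $f_\theta(z)$ depends only on the model and the sample.

- With *cached* scores, as in the pseudocode of [MBZKT26], the score of $z$ starts at $0$ and is reset to $f_{\theta_{t-1}}(z)$ whenever $z\in B_t$.
- With *fresh* scores, the call after step $t$ uses $f_{\theta_t}$.

We call the scores *synchronous* if they are fresh or if $q=1$. In both cases, each call evaluates all scores at a single iterate.

**Definition 1.** The updates are *contractive* if, for every set $B$ of at most $n+1$ samples, the map $\theta\mapsto\rho\theta-\kappa\sum_{z\in B}\mathrm{clip}(\nabla\ell(\theta;z))$ is $\rho$-Lipschitz.

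### 2.3 How the filter stores the trajectory

Here is the intuition for both constructions. Take evenly spaced points on a line, compute their noisy mean, and delete the point farthest from it. The exact mean is the midpoint of the interval. So the left endpoint is deleted when the noise, together with the pull of a canary, is positive. The midpoint then moves to the right.

The surviving points are again evenly spaced, so nothing pulls the midpoint back. Under repetition it performs a random walk, with a small bias if the canary is present. The final mean reveals the sum of all the steps. In Section 4.1 we choose the spacing so that the deletions cancel weight decay. In Section 4.2 a tighter spacing produces exponential growth.

## 3 Privacy of Filtering with Hidden State

### 3.1 Bounds from composition

We begin with a minor variant of Lemma 5 of [MBZKT26]. For per-class filtering, we apply it within each class.

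**Lemma 1.** *Let $A,A'$ be finite subsets of a totally ordered set. Deleting the top $k$ elements of each does not increase $|A\triangle A'|$, and preserves an inclusion $A\subseteq A'$.*

*Proof.* It suffices to treat $k=1$. The claims are clear if either set is empty or the top elements agree. Otherwise, the higher top element belongs to only one set. Deleting it lowers $|A\triangle A'|$ by one, and the other deletion raises it by at most one. If $A\subseteq A'$, the higher element lies outside $A$, so the inclusion persists. ∎

The composition lemma of [MBZKT26] treats filters determined by the dataset and the released outputs. Cached scores also depend on the secret sampling coins, so we give a proof that covers them.

**Lemma 2.** *With cached or fresh scores, filtered DP-SGD has $\varepsilon^\star(\delta)\le\varepsilon_{\rm ub}(\delta)$.*

*Proof.* In a run on $\mathcal D'$, let $A_t'$ be the active set. Let $A_t$ be the set that the filter would produce from $\mathcal D$, given the same iterates and coins. By Lemma 1, $A_t\subseteq A_t'$ and $|A'_t\setminus A_t|\le1$. In a run on $\mathcal D$, let $A_t$ be the actual active set.

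In both runs, release $(B_t\cap A_t,\theta_t)$ at step $t$. Earlier releases determine $A_t$ and the scores of its members, by the same rule in both runs. Hence $B_t\cap A_t$ has the same conditional law in both.

Given this set as well, $\theta_t/\kappa$ is a known vector plus $\sigma\xi_t$ under $\mathcal D$. Under $\mathcal D'$ there is an extra term $\chi g$. Here $\|g\|_2\le1$, the vector $g$ is determined before step $t$, and $\chi\sim\mathrm{Bern}(q)$ is independent of $g$ and $\xi_t$.

This pair of laws is a post-processing of $(P,Q)$: draw $g$ from its conditional law under $\mathcal D'$, and map $u$ to $ug+\mathcal N(0,\sigma^2(I-gg^\top))$. So the whole transcript is a post-processing of $(P^{\otimes T},Q^{\otimes T})$. ∎

**Lemma 3.** *Suppose the updates are contractive, and either the scores are synchronous or $N=0$. Then the final iterate is $\mu$-GDP with*
$$\mu=\frac{(1+\rho)\sqrt{(N+1)\lceil1/\alpha\rceil}}{\sigma}.$$

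*Proof.* Fix all sampling coins, shared between the two runs. It suffices to prove the bound conditionally on them. The *checkpoints* are $T$ and the $N$ times whose iterates are used for scoring. Mark the $\lceil1/\alpha\rceil$ steps ending at each checkpoint, or all steps up to it if there are fewer.

Run on $\mathcal D$ with noise $\xi_t$, and on $\mathcal D'$ with noise $\xi_t+u_t/\sigma$. At unmarked steps, set $u_t=0$. At marked steps, choose $\|u_t\|_2\le1+\rho$ to minimize $r_t:=\|\theta_t-\theta_t'\|_2/\kappa$. This choice depends only on earlier noise.

While the active sets differ in at most one sample, $r_t\le\rho r_{t-1}+1$, and hence $r_t\le1/\alpha$. At a marked step,
$$r_t\le(\rho r_{t-1}-\rho)_+\le(r_{t-1}-1)_+.$$
Thus the iterates agree at the next checkpoint, and Lemma 1 keeps the active sets within one sample. By induction, $\theta_T=\theta'_T$.

The two output laws are therefore the images, under the algorithm on $\mathcal D'$, of the shifted and unshifted noise sequences. Each $u_t$ can be computed recursively from the earlier shifted noise. So these sequences form an adaptive composition with at most $(N+1)\lceil1/\alpha\rceil$ nontrivial steps, each $\frac{1+\rho}\sigma$-GDP. ∎

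If the signature does not depend on $\theta$, the scores in the two runs always agree. The single checkpoint $T$ then suffices, and the bound for $N=0$ holds for any number of calls.

### 3.2 Bounds from the number of deletions

With the convention $0^0=1$, define
$$\lambda_j:=\frac{\rho^{j-1}}{\big(\sum_{i=0}^{j-1}\rho^{2i}\big)^{1/2}},\qquad a:=\frac{q}{\sqrt{2\pi}\,\sigma}\sum_{j\ge1}\lambda_j .$$
For $\alpha=1$ this gives $a=q/(\sqrt{2\pi}\sigma)$. In general,
$$\sum_{j\ge1}\lambda_j=\sqrt{\frac{1+\rho}{1-\rho}}\,\sum_{j\ge1}\frac{\rho^{j-1}-\rho^j}{\sqrt{1-\rho^{2j}}}\le\frac\pi2\sqrt{\frac{1+\rho}{1-\rho}},\tag{2}$$
by comparison with $\int_0^1(1-u^2)^{-1/2}\,du$. In particular, $a\le q/(\sigma\sqrt\alpha)$.

**Theorem 1.** *Suppose the updates are contractive. Let $W=1$ for synchronous scores, and $W=(2+\log n)/q$ otherwise. For every signature, with $R:=KN$,*
$$\mathrm{Adv}^\star\le a(1+2KWa)^N\le ae^{2WaR}.$$

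We couple the runs on $\mathcal D$ and $\mathcal D'$ as follows. They share sampling coins. At step $t$, start two Brownian motions, of variance $\sigma^2$ per unit time, at the conditional means of $\theta_t/\kappa$ and $\theta'_t/\kappa$. Let them be mirror images in the bisecting hyperplane until they meet, and equal afterwards. Their positions at time $1$ define the new iterates.

Let $r_t:=\|\theta_t-\theta'_t\|_2/\kappa$, and let $H_t$ be the size of the symmetric difference of the two active sets at step $t$.

**Lemma 4.** *Under this coupling, $\Pr[r_t>0]\le a\max_{s\le t}\mathbb E H_s$.*

*Proof.* Let $\bar r_t$ be the distance between the two conditional means. Contractivity gives $\bar r_t\le\rho r_{t-1}+X_t$, where $X_t$ counts the drawn samples in the symmetric difference. Note that $\mathbb EX_t=q\,\mathbb EH_t$.

The distance between the two Brownian motions is a one-dimensional Brownian motion of variance $4\sigma^2$, absorbed at $0$. Started from $r$, it survives for time $s$ with probability $2\Phi(r/(2\sigma\sqrt s))-1$. Put $h_j(r):=2\Phi(\lambda_jr/(2\sigma))-1$. Then
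$$\Pr[r_t>0\mid\bar r_t]=h_1(\bar r_t),\qquad \mathbb E[h_j(\rho r_t)\mid\bar r_t]=h_{j+1}(\bar r_t).$$
For $\rho>0$, the second identity follows from the Markov property and $1+(\rho\lambda_j)^{-2}=\lambda_{j+1}^{-2}$. For $\rho=0$, both sides vanish.

The function $h_j$ is nondecreasing and $\lambda_j/(\sqrt{2\pi}\sigma)$-Lipschitz, so
$$\mathbb Eh_j(\bar r_t)\le\mathbb Eh_j(\rho r_{t-1})+\frac{q\lambda_j}{\sqrt{2\pi}\,\sigma}\,\mathbb EH_t .$$
Alternate this inequality with the second identity, starting at $j=1$ and ending at $r_0=0$. ∎

*Proof of Theorem 1.* Call the filter call after step $t$ a *mismatch* if some sample of $\mathcal D$ has different scores in the two runs. We claim that
$$\Pr[\text{mismatch}]\le Wa\max_{s\le t}\mathbb EH_s .$$
For synchronous scores, this follows from Lemma 4.

For cached scores, a mismatch requires some $s\ge0$ such that $r_{t-s-1}>0$ and some sample of $\mathcal D$ is not drawn in steps $t-s+1,\dots,t$. For each $s$ these two events are independent. The claim now follows from Lemma 4 and
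$$\sum_{s\ge0}\min\{1,n(1-q)^s\}\le\Big\lceil\frac{\log n}q\Big\rceil+\frac1q\le \frac{2+\log n}{q} .$$

A mismatch increases $H$ by at most $2K$. By Lemma 1, other calls do not increase it. Since $H_1=1$, induction gives $\mathbb EH_t\le(1+2KWa)^j$ whenever at most $j$ calls precede step $t$. Apply Lemma 4 at time $T$. ∎

## 4 Tight Input Space Audits

### 4.1 Logistic regression

Samples are pairs $(x,y)$ with $x\in\mathbb R^2$, $\|x\|_2\le2$ and $y\in\{\pm1\}$. The loss is $\ell(\theta;x,y)=\log(1+e^{-y\langle x,\theta\rangle})$.

**Theorem 2.** *Fix $\mu>0$, $q\in(0,1]$, $\eta\in(0,q/2]$, $\beta\in(\frac12,1)$, $p\in[1,\infty]$ and integers $k,m\ge1$. Let $T\to\infty$ with*
$$\sigma=q\sqrt T/\mu,\qquad\alpha=T^{-\beta},\qquad n\ge T^4 .$$
*Filter per class by the $\ell_p$ norm of the clipped or unclipped gradient, with cached or fresh scores. Then the following hold for every fixed $\delta\in(0,1)$.*

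1. *DP-SGD is $O(T^{-(1-\beta)/2})$-GDP. In particular, its $\varepsilon^\star(\delta)$ tends to $0$.*
2. *For filtered DP-SGD, both $\varepsilon^\star(\delta)$ and $\varepsilon_{\rm ub}(\delta)$ tend to $\varepsilon_\mu(\delta)$. There are a dataset of size $n$ and a canary $c$ for which thresholding $\ell(\theta_T;c)$ attains this limit.*

In this subsection, $T$ is sufficiently large and implicit constants depend only on the fixed parameters. We describe a sample by its label and the vector $z:=yx/2$, so that $\|z\|_2\le1$ and
$$-\nabla\ell(\theta;x,y)=z\,\big(1-\tanh\langle z,\theta\rangle\big).\tag{3}$$

**Construction.** Set
$$\nu:=(\alpha\sqrt T)^{1/2},\qquad M:=kT,\qquad \Delta:=\frac{2q\nu^2\kappa}\alpha,\qquad L:=\lceil\log^2T\rceil .$$
Then $\nu\ge T^{-1/4}$, and $\nu\to0$ at a polynomial rate. Also $\kappa\le T^{-4}$ and $M\Delta=O(T^{-5/2})$. The dataset $\mathcal D$ has three parts.

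- The *ladder* has label $+1$. For each index $i\in[M]$ and side $s\in\{\pm1\}$, it contains a sample $(i,s)$ with $z=(s\nu e^{-i\Delta},0)$.
- There are $\lceil2M/q\rceil$ *decoys*, with label $-1$ and $z=(0,1)$.
- The remaining samples are blank, with label $-1$ and $z=0$.

The canary has label $-1$ and $z=(1-\nu,0)$. Let $b\in\{0,1\}$ indicate its presence. Every gradient has at most one nonzero coordinate, so the choice of $p$ is irrelevant.

Let $w_t$ be the first coordinate of $\theta_t/\kappa$. Define
$$I_t:=\sum_{(i,s)\in A_t}s,\qquad \zeta_t:=\sum_{(i,s)\in A_t}s\big(\mathbf 1[(i,s)\in B_t]-q\big),\qquad J_t:=\frac{\alpha w_t}{q\nu}.$$
Thus $I_t$ is the imbalance of the surviving ladder, and $J_{t-1}$ is the imbalance that would cancel weight decay at step $t$.

Let $\mathcal E$ be the event that all of the following hold.

- For all $t$, we have $\|\xi_t\|_\infty\le\log T$ and $|\zeta_t|\le\sqrt T\log T$.
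- Every ladder sample is drawn in every window of $L$ consecutive steps.
- At least $M$ decoys are drawn at step $1$.

Gaussian tail bounds, Hoeffding's inequality conditionally on $A_t$, and a Chernoff bound give
$$\Pr[\mathcal E^c]\le4Te^{-(\log^2T)/2}+2Te^{-(\log^2T)/k}+2MTe^{-qL}+e^{-M/4}=o(1).$$

**Lemma 5.** *On $\mathcal E$, the canary is never deleted. Moreover, writing $\chi_t$ for its sampling coin, the following hold uniformly in $t$, $i$ and $s$:*
$$w_t-w_{t-1}=q\nu(I_t-J_{t-1})+\nu\zeta_t+b(1-\nu)\chi_t+\sigma\xi_{t,1}+O(1/T),\tag{4}$$
$$\frac1\Delta\log\frac{f_{\theta_t}(i,s)}\nu=-i-\frac{sJ_t}2+o(1).\tag{5}$$

*Proof.* There are $O(T)$ nonblank samples. So (1) gives $\|\theta_t\|_\infty/\kappa=O(T^2)$, and hence $\|\theta_t\|_\infty=O(T^{-2})$.

The canary's score is therefore at most $1-\nu+O(T^{-2})$. The decoys drawn at step $1$ have score at least $1-O(T^{-2})$ at every call, which is larger. At least $k$ of them remain before each call, so the canary survives.

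By (3), an active ladder sample that is drawn contributes $s\nu+O(T^{-2})$ to $w_t$. The canary contributes $1-\nu+O(T^{-2})$ when drawn. Neither is clipped, and no other sample affects this coordinate. Weight decay contributes $-\alpha w_{t-1}=-q\nu J_{t-1}$. Summing these contributions gives (4).

For (5), put $u:=s\nu e^{-i\Delta}\kappa w_t$. Since $\log(1-\tanh u)=-u-\log\cosh u$, the left side of (5) equals $-i-(u+\log\cosh u)/\Delta$. Now $\nu\kappa w_t/\Delta=J_t/2$, and
$$\frac{|u-s\nu\kappa w_t|}\Delta\le M\nu\kappa|w_t|=O(1/T),\qquad 0\le\frac{\log\cosh u}\Delta\le\frac{u^2}{2\Delta}\le\frac{\alpha\kappa w_t^2}{4q}=O(\alpha).\qquad∎$$

The next lemma is the main step. It shows that the imbalance follows $J_t$, even though deletions are irreversible and scores may be stale.

**Lemma 6.** *On $\mathcal E$, we have $|I_t-J_{t-1}|\le kL+6$ for all $t\in[T]$.*

*Proof.* We prove this by induction on $t$, together with
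$$|J_t-J_{t-1}|\le\frac1{L+m}.\tag{6}$$
If the lemma's bound holds at $t$, then (4) gives
$$|J_t-J_{t-1}|=\frac\alpha{q\nu}\,O(\sqrt T\log T)=O(\nu\log T),$$
which implies (6) at $t$. It remains to derive the lemma's bound at $t$ from (6) at all earlier steps.

Call a filter call *late* if it follows a step $\tau\ge L$. The other calls delete at most $kL$ ladder samples in total. Consider a late call with $\tau<t$. Every ladder score it uses was evaluated at an iterate with index in $[\tau-L,\tau]$. By (5) and (6), the call ranks the ladder by numbers within $1$ of $-i-sJ_\tau/2$.

View each call as $k$ successive deletions. At any moment, let $n_s$ be the number of samples deleted from side $s$, and let $F_s$ be the least active index on that side. This index exists because $kN<M$. The current imbalance $I$ satisfies $n_s-n_{-s}=-sI$.

When a late call deletes $(i,s)$, that sample ranks at least as high as both $(F_s,s)$ and $(F_{-s},-s)$. Therefore
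$$i\le F_s+2\qquad\text{and}\qquad F_s\le i\le F_{-s}-sJ_\tau+2.\tag{7}$$
Since $F_s$ never decreases, the first inequality shows that at all times
$$F_s-1\le n_s\le F_s+1+kL .$$
Combine this with the second part of (7). Just before a late deletion from side $s$,
$$-sI=n_s-n_{-s}\le F_s-F_{-s}+kL+2\le-sJ_\tau+kL+4 .$$

Write $e:=I-J_\tau$. The deletion changes $e$ by $-s$, and it can occur only if $-se\le kL+4$. So it replaces $|e|$ by at most $\max\{|e|-1,\ kL+5\}$. In particular, a late call that begins with $|e|\le kL+6$ ends with $|e|\le kL+5$.

The first late call follows a step $\tau<L+m$. Until that call, $|I|\le kL$, and $|J|\le1$ by (6). After any late call, $I$ is constant until the next one, while $J$ moves by at most $1$. This proves the bound at $t$. ∎

*Proof of Theorem 2.* For part 1 we check contractivity. (That clipping preserves convexity for such losses is known [SSTT21].) By (3), for $z\ne0$ the clipped gradient is $-z\min\{1-\tanh\langle z,\theta\rangle,\ 1/\|z\|_2\}$. Its values at $\theta$ and $\theta'$ differ by $\omega zz^\top(\theta-\theta')$ for some $\omega\in[0,1]$.

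The values of the map in Definition 1 therefore differ by $(\rho I-S)(\theta-\theta')$, where $S$ is positive semidefinite and $\|S\|\le\kappa(n+1)\le1\le2\rho$. So the updates are contractive, and Lemma 3 with $N=0$ gives part 1.

For part 2, sum (4) over $t$, apply Lemma 6, and divide by $\sigma\sqrt T=qT/\mu$. On $\mathcal E$,
$$\frac{w_T}{\sigma\sqrt T}=\frac1{\sqrt T}\sum_t\xi_{t,1}+\frac{b(1-\nu)\mu}{qT}\sum_t\chi_t+\frac{\mu\nu}{qT}\sum_t\zeta_t+O(\nu L).$$
The first term is standard Gaussian, and the second tends to $b\mu$ in probability. The $\zeta_t$ are martingale differences with variance at most $2M$, so the third term has second moment $O(\nu^2)$. Since $\nu L\to0$ and $\Pr[\mathcal E]\to1$,
$$\frac{w_T}{\sigma\sqrt T}\ \Rightarrow\ \mathcal N(b\mu,1).$$

The canary's loss is strictly decreasing in $w_T$. Hence the event $E=\{w_T/(\sigma\sqrt T)>\varepsilon/\mu+\mu/2\}$ is a loss threshold test, and
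$$\Pr_{b=1}[E]-e^\varepsilon\Pr_{b=0}[E]\to\delta_\mu(\varepsilon).$$
It follows that $\liminf\varepsilon^\star(\delta)\ge\varepsilon_\mu(\delta)$.

By Lemma 2, it remains to verify the standard limit $\varepsilon_{\rm ub}(\delta)\to\varepsilon_\mu(\delta)$. Under $P^{\otimes T}$, the likelihood ratio is $\mathcal L=\prod_t(1+Y_t)$, where $Y_t=q(e^{Z_t/\sigma-1/(2\sigma^2)}-1)$ for independent standard Gaussians $Z_t$. We have
$$\mathbb EY_t=0,\qquad\mathbb EY_t^2=(1+o(1))\mu^2/T,\qquad\mathbb E|Y_t|^3=O(T^{-3/2}).$$
Taylor expansion and the Lyapunov central limit theorem give $\log\mathcal L\Rightarrow\mathcal N(-\mu^2/2,\mu^2)$. At a given $\varepsilon$, the optimal values of $\delta$ in the two directions are $1-\mathbb E\min\{\mathcal L,e^\varepsilon\}$ and $\mathbb E(1-e^\varepsilon\mathcal L)_+$. Both are expectations of bounded continuous functions, and both tend to $\delta_\mu(\varepsilon)$. ∎

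### 4.2 The iteratively trimmed mean

Take samples $x\in\mathbb R$, the loss $\ell(\theta;x)=-\theta x$, and $q=\eta=\alpha=1$. The updates are contractive, and (1) becomes the usual private mean,
$$\theta_t=\frac1n\Big(\sum_{x\in A_t}\mathrm{clip}(x)+\sigma\xi_t\Big).$$
Filter globally by $f_\theta(x)=|\theta-x|$, which is the gradient norm of the regularized loss $\theta^2/2-\theta x$. Use either fresh scores, or cached scores with $m\ge2$. Here $a=1/(\sqrt{2\pi}\sigma)$, and the unfiltered advantage is $2\Phi(\frac1{2\sigma})-1=(1-o(1))a$ as $\sigma\to\infty$.

**Theorem 3.** *For every $k$ there are $\sigma_k,c_k>0$ such that the following holds for this estimator whenever $\sigma\ge\sigma_k$ and $n\ge2k(N+1)$. Let $G:=(1+2ak)^N$ and $U:=\min\{aG,\ a\sqrt{N+1},\ 1\}$. Then*
$$aG\big(1-70k^{3/2}\sqrt a\,G\big)\le\mathrm{Adv}^\star\le aG\tag{8}$$
*and*
$$\frac{c_kU}{\sqrt{\log\sigma}}\le\mathrm{Adv}^\star\le U.\tag{9}$$

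Letting $a\to0$ with $G\approx a^{-1/4}$ in (8) shows that the constant $2$ in Theorem 1 cannot be lowered.

**Construction.** Fix $\gamma\in[0,1]$ and put $\Delta:=2k(1-\gamma)/n$. For $i=0,\dots,N$, place $k$ samples at each of $\pm(2+i\Delta)$. Pad with zeros to size $n$. The canary is $x=1$, and $b$ again indicates its presence.

Each call deletes $k$ samples from one extreme, and neither side is ever exhausted. The canary lies strictly between the extremes, so it survives.

Let $I_j$ be the number of left deletions minus the number of right deletions after $j$ calls. The clipped active samples sum to $I_j+b$, and the midpoint of the two extremes is $(1-\gamma)I_j/n$. The next call deletes from the left when its scoring iterate exceeds this midpoint. Under our assumption on the scores, that iterate is computed from the current active set. After relabeling the independent noise variables,
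$$I_0=0,\qquad I_{j+1}=I_j+k\,\mathrm{sign}(\gamma I_j+b+\sigma\xi_j),\qquad n\theta_T=I_N+b+\sigma\xi_N.\tag{10}$$

**Example.** Take $\gamma=0$, $k=\sigma=5$, $T=100$, $m=1$ and fresh scores. By (10), the two means of $n\theta_T$ differ by $495(2\Phi(0.2)-1)+1\approx79.5$, and the standard deviation without the canary is $50$. The filter thus raises the separation from $0.2$ standard deviations to about $1.59$. The composition bound is $2$.

For the analysis, put $h:=2ak\gamma$ and
$$G_j:=(1+h)^j,\qquad d_j:=2ak\sum_{i=0}^{j-1}G_i,\qquad v_j:=k\Big(\sum_{i=0}^{j-1}G_i^2\Big)^{1/2}.$$
Note that $G_j=1+\gamma d_j\le1+d_j$ and $d_{j+1}=(1+h)d_j+2ak$.

**Lemma 7.** *Let $\Lambda(\gamma):=1+d_N+v_N$. The test $\theta_T>0$ has advantage at least*
$$a(1+d_N)\Big(1-\frac{18k\,\Lambda(\gamma)}\sigma\Big).$$

*Proof.* For $z\ge0$, define $\Gamma(u,z):=\Phi(\frac{u+z}\sigma)-\Phi(\frac u\sigma)$. Since $1-|t|\le e^{-t^2/2}\le1$,
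$$az\Big(1-\frac{|u|+z}\sigma\Big)\le\Gamma(u,z)\le az.\tag{11}$$

Run (10) with the same noise for $b=0$ and $b=1$, and call the results $I_j$ and $I_j+D_j$. By induction, $D_j\ge0$. Given the past, $D_j$ increases by $2k$ with probability $p_j:=\Gamma(\gamma I_j,1+\gamma D_j)$, and otherwise stays fixed. The advantage of the test is $\mathbb E\,\Gamma(I_N,1+D_N)$.

*Second moments.* Write $\|X\|$ for $(\mathbb EX^2)^{1/2}$. We have $|\mathbb E[I_{j+1}\mid I_j]|\le(1+h)|I_j|$, and the conditional variance is at most $k^2$. Hence $\|I_j\|\le v_j$.

By (11), $p_j\le a(1+\gamma D_j)$. Thus $\mathbb ED_j\le d_j$ and $\mathbb Ep_j\le aG_j$. The martingale differences $Y_j:=D_{j+1}-D_j-2kp_j$ satisfy $\mathbb EY_j^2\le4k^2aG_j$. Unrolling $D_{j+1}\le(1+h)D_j+2ak+Y_j$ gives
$$0\le D_j\le d_j+\sum_{i<j}G_{j-1-i}Y_i .$$
The sum has second moment at most $4k^2a\sum_{i<j}G_{j-1-i}^2G_i\le2kG_jd_j$. Using $\gamma d_j\le G_j\le1+d_j$ and $1+\sqrt{2k}\le3\sqrt k$, we obtain
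$$\|1+\gamma D_j\|\le3\sqrt k\,G_j,\qquad\|1+D_j\|\le3\sqrt k\,(1+d_j).\tag{12}$$

*First moment.* Let $e_j:=d_j-\mathbb ED_j$. By (11), (12) and Cauchy–Schwarz,
$$\mathbb Ep_j\ge a(G_j-\gamma e_j)-\frac{9ka}\sigma G_j(\gamma v_j+G_j).$$
Since $e_{j+1}=e_j+2akG_j-2k\,\mathbb Ep_j$, it follows that
$$e_{j+1}\le(1+h)e_j+\frac{9k}\sigma G_j(hv_j+2akG_j).$$
The definition of $v_j$ gives $G_{N-j}v_j\le v_N$. Hence $G_Nh\sum_{j<N}v_j\le v_Nh\sum_{j<N}G_j\le G_Nv_N$. Unrolling the recursion now yields
$$e_N\le\frac{9k}\sigma G_N\Big(h\sum_{j<N}v_j+d_N\Big)\le\frac{9k}\sigma(1+d_N)\Lambda(\gamma).$$

One more application of (11) and (12) gives
$$\mathbb E\,\Gamma(I_N,1+D_N)\ge a(1+d_N-e_N)-\frac{9ka}\sigma(1+d_N)\Lambda(\gamma),$$
and the lemma follows. ∎

*Proof of Theorem 3.* Theorem 1 gives $\mathrm{Adv}^\star\le aG$. Lemma 3 gives $\mathrm{Adv}^\star\le a\sqrt{N+1}$, because $\mu$-GDP implies advantage at most $\mu/\sqrt{2\pi}$. This proves both upper bounds.

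For the lower bound in (8), take $\gamma=1$. Then $1+d_N=G$ and $v_N^2\le k^2G^2/(2h)=kG^2/(4a)$. For $a\le1$,
$$\frac{18k\,\Lambda(1)}\sigma\le18\sqrt{2\pi}\,kG\Big(a+\frac{\sqrt{ka}}2\Big)\le70k^{3/2}\sqrt a\,G,$$
and Lemma 7 applies.

For the lower bound in (9), set $\Lambda^*:=\sigma/(36k)$. Whenever $\Lambda(\gamma)\le\Lambda^*$, Lemma 7 gives advantage at least $a(1+d_N)/2$. We distinguish three cases.

*Case 1: $\Lambda(1)\le\Lambda^*$.* Taking $\gamma=1$ gives advantage at least $aG/2$.

*Case 2: $\Lambda(0)\le\Lambda^*<\Lambda(1)$.* Here $N\ge1$. By continuity, choose $\gamma$ with $\Lambda(\gamma)=\Lambda^*$. If $1+d_N\ge\Lambda^*/2$, the advantage is $\Omega_k(1)$.

Otherwise $v_N\ge\Lambda^*/2$. Since $G_N\le\Lambda^*\le\sigma$, we have $(1+h)^{-i}\ge1/e$ for all $i\le N/\log\sigma$. Using $\sum_{i<N}G_i^2\le G_{N-1}\sum_{i<N}G_i$,
$$\frac{d_N}{v_N}\ge2a\Big(\sum_{i<N}(1+h)^{-i}\Big)^{1/2}\ge2a\sqrt{\frac N{e\log\sigma}} .$$
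Thus $d_N=\Omega_k(\sqrt{N/\log\sigma})$, and the advantage is $\Omega_k(a\sqrt{(N+1)/\log\sigma})$.

*Case 3: $\Lambda(0)>\Lambda^*$.* As $\Lambda(0)=1+2akN+k\sqrt N$, we have $N=\Omega_k(\sigma^2)$. Take $\gamma=0$, so that the signs in (10) are independent. For $b=0$, the output is symmetric about $0$. For $b=1$ and $\sigma\ge2$, the variable $n\theta_T$ has mean at least $akN$ and variance at most $k^2N+\sigma^2$. Apply the Berry–Esseen theorem to the sum of signs, and then add the independent Gaussian. This gives advantage at least
$$\Phi\Big(\frac{akN}{\sqrt{k^2N+\sigma^2}}\Big)-\frac12-O(N^{-1/2})=\Omega_k(1),$$
provided $\sigma_k$ is large enough. ∎

## References

[Ann24] M. S. M. S. Annamalai. It's our loss: No privacy amplification for hidden state DP-SGD with non-convex loss. AISec 2024.

[AT22] J. Altschuler and K. Talwar. Privacy of noisy stochastic gradient descent: More iterations without more privacy loss. NeurIPS 2022.

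[BSA24] J. Bok, W. Su and J. Altschuler. Shifted interpolation for differential privacy. ICML 2024.

[CBP25] T. Cebere, A. Bellet and N. Papernot. Tighter privacy auditing of DP-SGD in the hidden state threat model. ICLR 2025.

[CJZ+22] N. Carlini, M. Jagielski, C. Zhang, N. Papernot, A. Terzis and F. Tramèr. The privacy onion effect: Memorization is relative. NeurIPS 2022.

[DEE+21] A. Durmus, A. Eberle, A. Enfroy, A. Guillin and P. Monmarché. Discrete sticky couplings of functional autoregressive processes. arXiv:2104.06771.

[DRS22] J. Dong, A. Roth and W. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

[DSC+24] E. Debenedetti et al. Privacy side channels in machine learning systems. USENIX Security 2024.

[EZ19] A. Eberle and R. Zimmer. Sticky couplings of multidimensional diffusions with different drifts. Ann. Inst. H. Poincaré Probab. Statist., 2019.

[FMTT18] V. Feldman, I. Mironov, K. Talwar and A. Thakurta. Privacy amplification by iteration. FOCS 2018.

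[JN13] S. Johansen and B. Nielsen. Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. Econometrics, 2013.

[MBZKT26] S. Modi, S. Balaji, Y. Zhu, G. Kamath and K. Tian. Revisiting the provable-auditable privacy gap of DP-SGD. arXiv:2608.28934.

[MPS26] À. Miranda-Pascual, J. Parra-Arnau and T. Strufe. The adverse effects of omitting records in differential privacy. arXiv:2601.05180.

[NST+21] M. Nasr, S. Song, A. Thakurta, N. Papernot and N. Carlini. Adversary instantiation: Lower bounds for differentially private machine learning. IEEE S&P 2021.

[SNG+25] T. Steinke, M. Nasr, A. Ganesh et al. The last iterate advantage: Empirical auditing and principled heuristic analysis of differentially private SGD. ICLR 2025.

[SSTT21] S. Song, T. Steinke, O. Thakkar and A. Thakurta. Evading the curse of dimensionality in unconstrained private GLMs. AISTATS 2021.

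[YS22] J. Ye and R. Shokri. Differentially private learning needs hidden state (or much faster convergence). NeurIPS 2022.
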